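# Gated Reservation Policies for Two-layer Multi-item Order Fulfillment: Polylogarithmic Competitive Ratios at Every Inventory Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer serves multi-item orders from front distribution centers (FDCs) with finite stock and from a regional distribution center (RDC) with a high fixed cost. Let $\rho$ be the ratio of that fixed cost to the smallest per-unit cost. Under adversarial demand, the best competitive ratio can be of order $\sqrt\rho$. Existing forecast-based guarantees avoid a polynomial loss only when inventories are large. We show that large inventories are unnecessary. For i.i.d. orders from a known distribution, we give a polynomial-time policy whose competitive ratio grows only as $\log^3\rho$, for every inventory vector, horizon, catalog and number of items per order. The main step is a prophet inequality for lost orders. If a clairvoyant planner must turn away $\varepsilon$ orders per unit of demand, an online policy can turn away $O(\varepsilon\log^3(2/\varepsilon))$, provided each order requests a bounded quantity of each item. We also prove that a nearly logarithmic loss is unavoidable, and that the loss is polynomial when the distribution is unknown. A demand forecast therefore improves the dependence on $\rho$ exponentially.

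## 1. Introduction

An order that its local warehouse cannot complete requires an expensive shipment from a regional one. A single missing item is enough to trigger this cost. Serving one large basket locally may therefore save one regional shipment now and cause many later.

Chen et al. (2026) determine the price of this trade-off under adversarial demand. Let $f_0$ be the RDC fixed cost, let $f$ be the smallest FDC fixed cost, and let per-unit costs lie in $[a,b]$. With at least two FDCs, they show that the optimal competitive ratio has order
$$\max\Big\{\frac ba,\ \min\Big\{\frac{f_0}{f},\sqrt{\frac{f_0}{a}}\Big\}\Big\}.$$
The second term persists with one FDC and one unit per requested item. So the cheaper local fulfillment is, the further every online policy can fall behind a clairvoyant planner.

Retailers have forecasts, and it is natural to ask whether a forecast removes this term. Existing theory answers this question when inventories are large, since realized demand is then close to its mean. An FDC, however, may hold only a few units of many items. The planner's own cost is then driven by random stockouts, and it can prevent many of them at once by diverting a well-chosen early order. An online policy must decide on that order before it knows which items will run out.

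We show that a forecast reduces the polynomial loss to a polylogarithmic one at every inventory level.

### 1.1. Overview of Our Model

**Model.** We use the network and cost structure of Chen et al. (2026), with $K$ FDCs, one RDC, and per-unit costs that vary adversarially in $[a,b]$. Orders are i.i.d. from a known distribution. An order may contain any number of items and up to $W$ units of each. The case $W=1$ is the convention of Jasin and Sinha (2015), Ma (2023), Amil et al. (2025) and Zhao et al. (2025).

**Competitive Analysis.** We compare a policy's expected cost with that of a planner who sees the whole horizon in advance. Both start with the same inventory. Throughout, $\rho=f_0/a$.

### 1.2. Our Contributions

**A Prophet Inequality for Lost Orders.** We first consider accepting or rejecting orders against a single stock of items. Let $\mathrm{rej}^*$ be the planner's expected number of rejections, and let $U$ be the expected number of units demanded. For any $\varepsilon\in(0,1]$, our Gated Reservation policy rejects at most
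$$O\big(W^2\log^3(2W/\varepsilon)\big)\cdot\mathrm{rej}^*+3\varepsilon U$$
orders in expectation (Theorem 1). This problem is also network revenue management with equal fares, measured by lost sales.

**Polylogarithmic Competitive Ratios.** For every two-layer network, we obtain the competitive ratio
$$b/a+O\big(KW^2\log^3(W\rho)\big)$$
(Theorem 2). To our knowledge, this is the first guarantee that is subpolynomial in the fixed costs and requires neither large nor additional inventory.

**Lower Bounds for Any Fulfillment Policy.** Theorem 3 shows that the ratio must grow almost linearly in each of $\log\rho$, $K$ and $W$. It also shows that i.i.d. demand alone does not suffice: a policy that is not told the distribution loses a power of $\rho$.

| Demand | Upper bound | Lower bound |
|---|---|---|
| Adversarial | $O(\sqrt\rho)$ (Chen et al. 2026) | $\Omega(\sqrt\rho)$ (Chen et al. 2026) |
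| I.i.d., unknown distribution | $O(\sqrt\rho)$ (Chen et al. 2026) | $\Omega(\rho^{1/24})$ (Theorem 3) |
| I.i.d., known distribution | $O(\log^3\rho)$ (Theorem 2) | $\Omega\big(\log\rho/(\log\log\rho)^5\big)$ (Theorem 3) |

*Table 1. Summary of results for $K=W=1$, $f_1=0$, $b=O(a)$ and arbitrary inventories.*

### 1.3. Literature Review

**Provable policies for multi-item fulfillment.** Zhao et al. (2025) and Chen et al. (2026) study adversarial demand in two-layer networks. With a known distribution, Jasin and Sinha (2015) round a fluid linear program, and Ma (2023) improves their ratio to $1+\ln q$ for orders of at most $q$ items. Both results are asymptotic in the inventory level.

The closest result is the nonasymptotic ratio of Amil et al. (2025). It has order $1+\kappa q/\sqrt{s}$, where $\kappa$ is a ratio of fulfillment costs and $s$ is the smallest inventory. It tends to one as $s$ grows, but is linear in $\kappa$ and $q$ for small $s$. These forecast-based papers allow destination-dependent fixed costs. We rely on the two-layer model's assumption that a center's fixed cost is the same for every order.

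**Online resource allocation.** Constant-regret policies (Bumpensanti and Wang 2020, Vera and Banerjee 2021, Li and Zhang 2026) have additive losses that depend on the set of order types. Approximation guarantees for accepted reward (Ma et al. 2024) give no comparable bound on rejections when the planner rejects few orders. Cost-minimization prophet inequalities have been studied for selecting a single value (Livanos and Mehta 2022, Li and Wu 2026). Blum et al. (2004) and Alon et al. (2009b) minimize rejections under adversarial arrivals, but allow an accepted request to be revoked.

**Techniques.** Our gate adapts the weight doubling of Alon et al. (2009a,b). Replacing simulated requests by real ones is the simulate-then-replace idea of Aminian et al. (2026), whose chain starts from its stationary law. Our chain has a truncated product stationary law, as in loss networks (Kelly 1991), but we never need to sample from it. Bounding an online loss by relative entropy follows the spirit of Marton (1986), and bounding that entropy by a short description follows sample compression (Littlestone and Warmuth 1986).

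## 2. Model Description

There are $n$ items and a known horizon of $T$ periods. FDC $k\in[K]$ starts with $I^i_{k,0}$ units of item $i$ and is not replenished. The RDC has index $0$ and unlimited stock. In period $t$, an order $S_t=(S_t^i)_{i\in[n]}$ arrives and must be assigned in full, immediately and irrevocably. Each center $k$ used for the order charges $f_k\ge0$, plus $c^i_{k,t}$ per unit of item $i$.

**Assumption 1.** The orders are i.i.d. from a known distribution $\mathcal D$ on $\{0,1,\dots,W\}^n$. The variable costs are arbitrary subject to $0<a\le c^i_{k,t}\le b$.

Empty orders are allowed and cost nothing. We assume $\rho\ge2$, since otherwise using only the RDC is $(b/a+2)$-competitive.

**Competitive Ratio.** We define $\mathfrak R(\mathrm{ALG})=\sup \mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$, where OPT is the hindsight-optimal cost. The supremum is over $n$, $T$, the inventories, $\mathcal D$ and the variable costs.

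**The Admission Problem.** In this auxiliary problem there is one stock, with $s_i$ units of item $i$. Each nonempty order is irrevocably accepted or rejected, and the accepted orders must fit together in the stock.

For a sequence $\omega$ of $T$ orders, let $r^*(\omega)$ be the minimum number of rejections. Let $\mathrm{rej}^*=\mathbb E[r^*(\omega)]$, and let $\mathrm{rej}$ be the policy's expected number of rejections. Write $U_i=T\,\mathbb E[S^i]$ and $U=\sum_iU_i$.

An order with $S^i>s_i$ for some $i$ is rejected by every policy and by the planner. In designing and analyzing the admission policy, we replace such orders by empty ones. This lowers $\mathrm{rej}$ and $\mathrm{rej}^*$ equally and does not increase $U$, so it suffices to prove Theorem 1 after the replacement.

Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms.

## 3. Competitive Ratio Upper & Lower Bounds

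Section 3.1 explains the ideas informally. Sections 3.2 and 3.3 define and analyze the admission policy. Section 3.4 applies it to two-layer networks and states the lower bounds.

### 3.1. Overview of Algorithmic Intuitions

**Why Greedy Acceptance and Safety Stock Are Not Enough.** The two simplest approaches fail in opposite regimes.

**Example 1.** Give each of $n$ items a large stock $s$, and let $T=(n+1)s$. Each order is drawn uniformly from the $n$ single items and the basket of all items. Greedy acceptance runs out near mid-season and rejects about $T/2$ orders. The planner rejects about $s$, mostly baskets.

Now give each item one unit, and let it receive single-item orders with small total mean $\delta$. The fluid relaxation rejects nothing, while the planner rejects about $n\delta^2/2$ orders. Planning around a safety stock of one unit loses about $n\delta$.

**A Gate Learned from a Simulated Season.** We simulate a season and let a random gate reject a tiny fraction of its orders. Whenever an item still runs short, we double the gating probability of every order containing it. An order rejected by the planner can be doubled only logarithmically often before it is gated with certainty. Hence few doublings occur.

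**Reserving Stock for Simulated Orders.** The ungated simulated orders fit, so we let them hold reservations. Each real order takes the place of one simulated order, provided everything still fits. Because there were few doublings, the gate reveals little about the simulation. Given the gate, the reservation list therefore resembles a fresh sample, and few swaps fail.

**Why a Small Margin Is Affordable.** For swaps to succeed, the list must be slightly longer than $T$. For an item with stock $s$, we lengthen it by a fraction somewhat below $1/\sqrt s$. The extra demand is smaller than the fluctuations that the planner already faces, so it can be charged to the planner's rejections.

### 3.2. Formal Introduction of the Gated Reservation Policy

We begin with the reservation list. Let $P$ be a distribution on a finite set. Let $\mathcal F$ be a family of finite sequences over that set, closed under reordering and deletion.

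> **Algorithm 1. Reservation List** (input: a list in $\mathcal F$ of length $T+h$)
>
> *Offering $z$ to the list $(z_1,\dots,z_m)$.* If $(z_2,\dots,z_m,z)\in\mathcal F$, this becomes the new list. Otherwise $z$ is *blocked*, and the list becomes $(z_2,\dots,z_m,z_1)$.
>
> *Warm-up.* Draw $g$ uniformly from $\{0,\dots,h\}$ and perform $g$ rounds. In each round, draw $t$ uniformly from $\{0,\dots,T-1\}$, offer $t$ fresh draws from $P$, and then delete the first entry.

The following lemma bounds the blocking of this chain without any assumption on its mixing time.

**Lemma 1.** *Let the input list have law $\nu$, and offer $T$ fresh draws from $P$ after the warm-up. The expected number of these that are blocked is at most*
$$\frac{T}{h+1}\,\mathrm{KL}(\nu\,\|\,P^{T+h}).$$
*The unblocked ones all remain in the list.*

*Proof.* The warm-up leaves at least $T$ entries, and each offer advances the list by one position. This gives the last claim.

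For a law $\sigma$ on lists in $\mathcal F$ of length $m$, put $\Delta(\sigma)=\mathrm{KL}(\sigma\|P^m)$. Let $\beta(\sigma)$ be the probability that the next offer is blocked. Given $z_2,\dots,z_m$, let $A=\{z:(z_2,\dots,z_m,z)\in\mathcal F\}$.

First, an offer does not increase $\Delta$. If $z_1$ has conditional law $P(\cdot\mid A)$, then so does the appended entry. Hence an offer preserves $P^m(\cdot\mid\mathcal F)$. The claim follows from the data-processing inequality, because
$$\Delta(\sigma)=\mathrm{KL}\big(\sigma\,\|\,P^m(\cdot\mid\mathcal F)\big)-\ln P^m(\mathcal F).$$

Second, deleting the first entry lowers $\Delta$ by at least $\beta(\sigma)$. The conditional law of $z_1$ is supported on $A$. By the chain rule, the decrease is
$$\mathbb E\,\mathrm{KL}\big(\sigma(\cdot\mid z_2,\dots,z_m)\,\|\,P\big)\ge\mathbb E[-\ln P(A)]\ge\mathbb E[1-P(A)]=\beta(\sigma).$$

Let $\nu_g$ be the law after $g$ rounds, and let $\nu_{g,t}$ be the law after $t$ further offers. These two facts and the convexity of $\Delta$ give
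$$\Delta(\nu_{g+1})\le\Delta(\nu_g)-\frac1T\sum_{t=0}^{T-1}\beta(\nu_{g,t}),\qquad g=0,\dots,h.$$
Since $\Delta\ge0$, summing yields $\sum_{g,t}\beta(\nu_{g,t})\le T\Delta(\nu)$. The expected number of blocked offers is this sum divided by $h+1$. ∎

**Parameters.** Given $\varepsilon\in(0,1]$, set
$$L=\lceil\log_2(4W/\varepsilon)\rceil,\qquad R=WL,\qquad\theta=\frac{1}{2^{15}R},\qquad h_j=\lfloor2^{-j-8}\theta T\rfloor .$$
The *class* $j(i)$ of item $i$ is the least integer $j\ge0$ with $\theta(s_i+1)\le2\cdot4^j$.

**The gating condition.** A *marked order* is a pair $Z=(S,u)$, where $S\sim\mathcal D$ and $u$ is independent and uniform on $\{1,\dots,2^L\}$. From now on, $P$ denotes its law.

For prices $y\in\mathbb Z_{\ge0}^n$, let $y(S)=\sum_{i:S^i>0}y_i$. The order is *gated at $y$* if $u\le2^{y(S)}$. In particular, it is always gated when $y(S)\ge L$. Define
$$X_i(y,Z)=S^i\,\mathbb I(Z\text{ is not gated at }y),\qquad\lambda_i(y)=T\,\mathbb E[X_i(y,Z)].$$
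Both quantities are nonincreasing in $y$.

Call item $i$ *heavy* if $U_i>T/2$, and *rare* if $U_i\le\varepsilon$. It is *exposed at $y$* if it is neither heavy nor rare and
$$\lambda_i(y)>s_i-3\sqrt{Rs_i}.\tag{1}$$

> **Algorithm 2. Gated Reservation** (input parameter: $\varepsilon$)
>
> If $\theta T<16L$, accept every order that fits. Otherwise proceed as follows.
>
> 1. *Gate.* Simulate i.i.d. marked orders $Z_1,Z_2,\dots$ and set $y=0$. Process the items in nonincreasing order of $s_i$. While the current item $i$ is exposed at $y$ and
> $$\sum_{t=1}^{T+h_{j(i)}}X_i(y,Z_t)>s_i,\tag{2}$$
> *raise* $y_i$ by one. Let $y^j$ be the prices when class $j$ is finished, and let $\hat y$ be the final prices.
> 2. *Lists.* For each nonempty class $j$, let $\mathcal F_j$ consist of the sequences $(z_t)$ with $\sum_tX_i(y^j,z_t)\le s_i$ for every class-$j$ item $i$ exposed at $y^j$. Start Algorithm 1 for $\mathcal F_j$ from $(Z_1,\dots,Z_{T+h_j})$ and run its warm-up.
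> 3. *Online decisions.* Mark each real order and offer it to every list. Accept it if it is not gated at $\hat y$, no list blocks it, and it fits in the remaining stock.

Each initial list lies in $\mathcal F_j$, because the stopping condition for an item remains true as prices rise. After $L$ raises of an item, all orders containing it are gated, so there are at most $nL$ raises. At most $2T$ of the $Z_t$ are read, and each warm-up makes at most $T^2$ offers. When $\mathcal D$ is given as a list of order types and probabilities, the policy runs in time polynomial in $T$, $L$ and the input size.

### 3.3. Analysis for the Admission Problem

**Theorem 1.** *There is an absolute constant $C$ such that, for every admission instance and every $\varepsilon\in(0,1]$, Gated Reservation satisfies*
$$\mathrm{rej}\le C\,W^2L^3\,\mathrm{rej}^*+3\varepsilon U.$$
*In particular, if $\mathrm{rej}^*>0$, choosing $\varepsilon=\mathrm{rej}^*/U$ gives $\mathrm{rej}=O\big(W^2\log^3(2WU/\mathrm{rej}^*)\big)\cdot\mathrm{rej}^*$.*

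The proof uses two more lemmas. We write a raise as $(i,y)$, where $y$ is the price vector just before it. For $\omega=(S_1,\dots,S_T)$, put
$$M_i(y,\omega)=\sum_{t:\,y(S_t)<L}S_t^i .$$

**Lemma 2.** *For every outcome of the simulation and every sequence $\omega$,*
$$\sum_{\text{raises }(i,y)}\big(M_i(y,\omega)-s_i\big)^+\le R\cdot r^*(\omega).$$

*Proof.* Let $J$ be an optimal set of rejections for $\omega$. The other orders use at most $s_i$ units of item $i$. Hence
$$M_i(y,\omega)-s_i\le W\,\big|\{t\in J:\ S^i_t>0,\ y(S_t)<L\}\big|.$$
Whenever $t$ is counted on the right, the raise increases $y(S_t)$ by one. So each $t\in J$ is counted at most $L$ times. ∎

The next lemma makes the margin argument precise. For the analysis only, delete each of $Z_1,Z_2,\dots$ independently with probability $\theta$. Let $\omega'=(Z'_1,\dots,Z'_T)$ be the first $T$ survivors. This sequence has law $P^T$, so $\mathbb E[r^*(\omega')]=\mathrm{rej}^*$.

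**Lemma 3.** *Suppose $\theta T\ge16L$. Fix an item $i$ of class $j$ and condition on $Z_1,\dots,Z_{T+h_j}$. If $i$ is exposed at $y$ and (2) holds, then the conditional expectation of*
$$\Big(\sum_{t=1}^TX_i(y,Z'_t)-s_i\Big)^+$$
*is at least $2^{j-6}$.*

The random deletions create a fluctuation of order $\sqrt{\theta s_i}\approx 2^j$. Condition (1) and the choice of $h_j$ keep the downward drift smaller than this. The proof is in Section EC.1.

*Proof of Theorem 1.* If $\theta T<16L$, the policy rejects nothing when $r^*=0$, and at most $T=O(WL^2)$ orders otherwise. This proves the bound. Assume from now on that $\theta T\ge16L$.

**Step I: Bounding the number of raises.** Items processed before $i$ have class at least $j(i)$, so their windows in (2) are no longer than that of $i$. Thus $Z_1,\dots,Z_{T+h_{j(i)}}$ determine whether the $\ell$th raise of $i$ occurs, and at which prices.

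Apply Lemma 3 for each $i$ and $\ell$. An ungated order has $y(S)<L$, so $\sum_tX_i(y,Z'_t)\le M_i(y,\omega')$. Lemma 2 for $\omega'$ therefore gives
$$\sum_i2^{j(i)}\,\mathbb E[\hat y_i]\le64R\cdot\mathrm{rej}^*.\tag{3}$$

**Step II: Bounding the gated orders.** Let $G(y)$ be the expected number of nonempty real orders gated at $y$. Then $G(0)\le2^{-L}U\le\varepsilon U$.

A raise $(i,y)$ doubles the gating probability of exactly those orders with $S^i>0$ and $y(S)<L$. It therefore increases $G$ by
$$g=T\Pr\big[S^i>0,\ y(S)<L,\ Z\text{ is gated at }y\big].$$
The real sequence $\omega$ is independent of the simulation, so $\mathbb E_\omega[M_i(y,\omega)]\ge\lambda_i(y)+g$. By (1),
$$g\le\mathbb E_\omega\big[(M_i(y,\omega)-s_i)^+\big]+3\sqrt{Rs_i}.$$
Moreover, $\sqrt{Rs_i}=\sqrt{R/\theta}\,\sqrt{\theta s_i}\le2^{j(i)+8}R$. Summing over raises and using Lemma 2 and (3), we obtain
$$\mathbb E[G(\hat y)]\le\varepsilon U+O(R^2)\,\mathrm{rej}^*.\tag{4}$$

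**Step III: Bounding the blocked orders.** The vector $y^j$ is a function of the initial list of class $j$. Conditional on $y^j=y$, the family $\mathcal F_j$ is fixed, and that list has relative entropy $-\ln\Pr[y^j=y]$ with respect to $P^{T+h_j}$. By Lemma 1, the expected number of real orders it blocks is at most
$$\frac{T}{h_j+1}H(y^j)\le2^{j+23}R\sum_{i:\,j(i)\ge j}H(\hat y_i).$$
Summing the geometric series in $j$ bounds the total over all lists by
$$2^{24}R\sum_i2^{j(i)}H(\hat y_i).$$

Only items exposed at $y=0$ contribute to this sum. Each of them satisfies $2^{j(i)}\le U_i/\varepsilon$:

- If $j(i)=0$, this holds because $i$ is not rare.
- If $j(i)\ge1$, then $s_i+1>2^{16}R$, so (1) gives $U_i>s_i/2\ge\theta(s_i+1)>2\cdot4^{j(i)-1}\ge2^{j(i)}$.

Set $\gamma=2^{-25}\varepsilon^2/R$, so that $\ln(1/\gamma)=O(L)$. Comparison with a geometric distribution gives
$$H(\hat y_i)\le\mathbb E\big[-\ln\big((1-\gamma)\gamma^{\hat y_i}\big)\big]\le\ln(1/\gamma)\,\mathbb E[\hat y_i]+2\gamma.$$
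Together with (3), this yields
$$\mathbb E[\text{blocked orders}]\le O(R^2L)\,\mathrm{rej}^*+\varepsilon U.\tag{5}$$

**Step IV: Bounding the stockouts.** Consider an order that is neither gated nor blocked, but is rejected because item $i$ is short.

This order and all previously accepted orders lie in the list of class $j=j(i)$. None of them is gated at $y^j\le\hat y$. Since the list belongs to $\mathcal F_j$, item $i$ is not exposed at $y^j$, and hence not at $\hat y$. Three cases remain.

*Case 1: $i$ is heavy.* Let $\tau$ be the first period in which cumulative demand for some heavy item $i'$ exceeds $s_{i'}$. All heavy items together cause at most $T-\tau+1$ rejections, and none if there is no such period. On the event $\tau\le T$,
$$W r^*(\omega)\ge1+\sum_{t>\tau}S^{i'}_t.$$
Given the history through $\tau$, the right side has mean at least $(T-\tau+1)/2$. Heavy items thus contribute at most $2W\,\mathrm{rej}^*$.

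*Case 2: $i$ is rare.* Every order fits on its own, so a shortage requires two orders containing $i$. The expected number of such pairs is at most $U_i^2\le\varepsilon U_i$.

*Case 3: $i$ is neither, and $\lambda:=\lambda_i(\hat y)\le s_i-3\sqrt{Rs_i}$.* Since $i$ is not rare, $s_i\ge1$. Hence $s_i\ge9R$, and $d:=s_i-W-\lambda\ge2\sqrt{Rs_i}$. Given $\hat y$, the total ungated real demand $N$ for item $i$ has mean $\lambda$ and variance at most $W\lambda$. Bernstein's inequality gives
$$\Pr[N>s_i-W]\le\exp\Big(-\frac{d^2}{2W(\lambda+d)}\Big)\le e^{-2L}\le\varepsilon.$$
A shortage in period $t$ requires $S^i_t>0$ and earlier ungated demand above $s_i-W$. These two events are independent, so item $i$ contributes at most $\varepsilon U_i$.

Stockouts therefore contribute at most $2W\,\mathrm{rej}^*+\varepsilon U$. Adding (4) and (5) and substituting $R=WL$ proves the theorem. ∎

### 3.4. Instantiation for Multi-FDC Networks

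We group the FDCs into nested pools by fixed cost. Let $\Gamma=\lceil\log_2\rho\rceil$, and define
$$\mathcal P_g=\{k\in[K]:f_k\le2^{-g}f_0\},\qquad g=1,\dots,\Gamma.$$

> **Algorithm 3. Layered Gated Reservation**
>
> For each $g$, run a copy of Algorithm 2 on the entire order stream, with $\varepsilon=1/\rho$ and its own notional stock $s_i=\sum_{k\in\mathcal P_g}I^i_{k,0}$.
>
> The *depth* of an order is the largest $d\in\{0,\dots,\Gamma\}$ such that copies $1,\dots,d$ all accept it. If $d=0$, send the order to the RDC. Otherwise, ship each unit from an FDC with the highest fixed cost among those in $\mathcal P_d$ that still hold the item.

**Theorem 2.** *Under Assumption 1, Algorithm 3 is always feasible, and*
$$\mathfrak R(\text{Layered Gated Reservation})\le\frac ba+O\big(KW^2\log^3(W\rho)\big).$$

*Proof.* **Step I: Feasibility.** Suppose a unit of item $i$ in an order of depth $d\ge1$ finds $\mathcal P_d$ out of stock. Let $g\le d$ be the smallest index for which $\mathcal P_g$ is out of item $i$.

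If $g>1$, some FDC in $\mathcal P_{g-1}\setminus\mathcal P_g$ has held the item throughout, and it has priority over all of $\mathcal P_g$. So in every case, only orders of depth at least $g$ have taken item $i$ from $\mathcal P_g$. Together with the current order, they exceed the pool's stock. But copy $g$ accepted them all, which is a contradiction.

**Step II: Cost.** An order of depth $d$ pays a fixed cost of at most $K2^{-d}f_0$. If $d=\Gamma$, this is at most $Ka$. Otherwise copy $d+1$ rejected the order. Writing $\mathrm{rej}_g$ and $\mathrm{rej}^*_g$ for the quantities of copy $g$, we get
$$\mathbb E[\mathrm{ALG}]\le(b+Ka)U+2K\sum_g2^{-g}f_0\,\mathrm{rej}_g.$$

Let $F_t$ be the planner's fixed cost in period $t$, and let $F=\mathbb E\sum_tF_t$. The planner serves every order with $F_t\le2^{-g}f_0$ entirely from $\mathcal P_g$. Therefore
$$\sum_g2^{-g}f_0\,\mathrm{rej}^*_g\le\mathbb E\sum_t\ \sum_{g:\,2^{-g}f_0<F_t}2^{-g}f_0\le2F.$$
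Theorem 1 with $\varepsilon f_0=a$ now gives
$$\mathbb E[\mathrm{ALG}]\le(b+7Ka)U+4CKW^2L^3F.$$
The result follows from $\mathbb E[\mathrm{OPT}]\ge aU+F$. ∎

**Lower Bound.** A term of order $b/a$ is necessary for $K\ge2$. The $b/(4a)$ bound of Chen et al. (2026) uses two identical orders, so it applies under Assumption 1 once its $N$ units are replaced by $N$ distinct items. The next theorem addresses the other parameters and the role of the forecast. Its proof is in Section EC.2.

**Theorem 3.** *The following bounds hold for every randomized online policy, even when all variable costs equal $a$.*

1. *For $K=W=1$, $f_1=0$ and large $\rho$, the ratio is $\Omega\big(\log\rho/(\log\log\rho)^5\big)$.*
2. *For $K=1$, $f_1=0$ and large $W$, the ratio is $\Omega(W/\log^2W)$ for some $\rho=W^{O(1)}$.*
3. *For $W=1$ and large $K$, there are fixed costs with $\log\rho=O(\log^2K)$ for which the ratio is $\Omega(K/\log^2K)$.*
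4. *If the policy is not given $\mathcal D$, then for $K=W=1$, $f_1=0$ and large $\rho$, the ratio is $\Omega(\rho^{1/24})$.*

## 4. Conclusion

With a known stationary order distribution, the loss from real-time fulfillment is polylogarithmic in the RDC's relative fixed cost, however thin the local inventory. Without that knowledge, the loss is polynomial. The policy uses the forecast both to decide which baskets to divert and to reserve stock for the orders still to come.

Our bounds are not tight. The exponent of $\log\rho$ lies between one and three, and that of $W$ lies between one and two, up to logarithmic factors. The constants are large and unoptimized, and we make no claim about numerical performance. It remains open whether, for $W=1$, the ratio $\mathrm{rej}/\mathrm{rej}^*$ can be made polylogarithmic in the order size alone.

## References

Alon N, Awerbuch B, Azar Y, Buchbinder N, Naor J (2009a) The online set cover problem. *SIAM J. Comput.* 39(2).

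Alon N, Azar Y, Gutner S (2009b) Admission control to minimize rejections and online set cover with repetitions. *ACM Trans. Algorithms* 6(1).

Amil A, Makhdoumi A, Wei Y (2025) Multi-item order fulfillment revisited: LP formulation and prophet inequality. *Management Sci.*, doi:10.1287/mnsc.2023.00357.

Aminian MR, Niazadeh R, Nuti P (2026) Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.

Blum A, Kalai A, Kleinberg J (2004) Admission control to minimize rejections. *Internet Math.* 1(2).

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66(7).

Chen X, Chen Y, Chen Z, Zhou Y (2026) Optimal and order-optimal gated priority-based greedy policies for two-layer multi-item order fulfillment. arXiv:2605.25888.

Feller W (1968) *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. (Wiley).

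Jasin S, Sinha A (2015) An LP-based correlated rounding scheme for multi-item ecommerce order fulfillment. *Oper. Res.* 63(6).

Kelly FP (1991) Loss networks. *Ann. Appl. Probab.* 1(3).

Li H, Wu X (2026) Minimization prophet inequality with bounded costs. arXiv:2609.06464.

Li M, Zhang J (2026) A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Littlestone N, Warmuth M (1986) Relating data compression and learnability. Technical report, UC Santa Cruz.

Livanos V, Mehta R (2022) Prophet inequalities for cost minimization. arXiv:2209.07988.

Ma W (2023) Order-optimal correlated rounding for fulfilling multi-item e-commerce orders. *Manufacturing Service Oper. Management*, doi:10.1287/msom.2023.1219.

Ma W, MacRury C, Zhang J (2024) Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378.

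Marton K (1986) A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32(3).

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67(3).

Zhao Y, Wang X, Xin L (2025) Multi-item online order fulfillment in a two-layer network. *Oper. Res.*, doi:10.1287/opre.2022.0100.

# Electronic Companion: Omitted Proofs

## EC.1. Proof of Lemma 3

All probabilities are conditional on $Z_1,\dots,Z_m$, where $h=h_j$ and $m=T+h$. Write $s=s_i$ and $N'=\sum_tX_i(y,Z'_t)$. By (2), there are integers $0\le x_t\le X_i(y,Z_t)$ with $\sum_{t\le m}x_t=s+1$.

Let $\xi_t$ indicate that $Z_t$ is deleted, and let $D=\sum_{t\le m}\xi_t$. If $D\ge h$, then $\omega'$ consists of all survivors among the first $m$ orders, followed by $D-h$ fresh orders. Otherwise it omits $h-D$ of those survivors.

We have $h\le\theta T/256$ and $\mathbb E D\ge\theta T\ge16L\ge32$. The Chernoff bound gives
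$$\Pr[D<h]\le e^{-\theta T/8}\le\frac1{16}.\tag{6}$$
Using $x\le16e^{x/16}$ and $e^L\ge4W$, we also obtain
$$W\,\mathbb E(h-D)^+\le W\frac{\theta T}{256}e^{-\theta T/8}\le\frac{W}{16}e^{-L}\le\frac1{64}.\tag{7}$$

**Case 1: $j=0$.** At most $s+1\le2/\theta$ of the $x_t$ are positive. The corresponding orders all survive with probability at least $(1-\theta)^{2/\theta}\ge1/8$. By (6), $\Pr[N'\ge s+1]\ge1/16$, which suffices.

**Case 2: $j\ge1$.** Let $\mu=\min\{\lambda_i(y),s\}/T$. Since $i$ is not heavy, $\mu\le1/2$. Define
$$Y=1-\sum_{t\le m}(x_t-\mu)\xi_t-\mu h.$$
Each fresh order contributes at least $\mu$ to $N'$ in expectation. Hence $\mathbb E[N'\mid\xi_1,\dots,\xi_m]-s\ge Y-W(h-D)^+$. Jensen's inequality and (7) give
$$\mathbb E(N'-s)^+\ge\mathbb EY^+-2^{-6}.\tag{8}$$

*Drift.* We have $\theta s\le2\cdot4^j$ and $\theta R=2^{-15}$. Using (1),
$$\begin{aligned}\mathbb EY&\ge-\theta(s-\mu T)-\mu h\\&\ge-3\sqrt{\theta R}\sqrt{\theta s}-2^{-j-8}\theta s\\&\ge-3\cdot2^{j-7}-2^{j-7}=-2^{j-5}.\end{aligned}\tag{9}$$

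*Fluctuation.* Let $B\sim\mathrm{Bin}(s+1,\theta)$. We claim that
$$\mathbb E|Y-\mathbb EY|\ge\tfrac12\,\mathbb E\Big|\sum_tx_t(\xi_t-\theta)\Big|\ge\tfrac12\,\mathbb E|B-\mathbb EB|.$$

For the first inequality, consider a weighted sum of independent centered variables. Its expected absolute value is convex in each weight and minimized at weight zero. So it cannot increase when a weight moves toward zero. We move $x_t-\mu$ to zero when $x_t=0$, and down to $x_t/2$ when $x_t\ge1$.

For the second inequality, replace each $x_t(\xi_t-\theta)$ by a sum of $x_t$ independent copies of $\xi_t-\theta$. That sum is an average of copies of $x_t(\xi_t-\theta)$, so Jensen's inequality applies.

The variance of $B$ is $v=(s+1)\theta(1-\theta)\ge4^{j-1}\ge1$. Its fourth central moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives
$$\mathbb E|B-\mathbb EB|\ge\frac{v^{3/2}}{(4v^2)^{1/2}}\ge2^{j-2}.$$
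Therefore $\mathbb E(Y-\mathbb EY)^+=\frac12\mathbb E|Y-\mathbb EY|\ge2^{j-4}$. By (9), $\mathbb EY^+\ge2^{j-5}$, and (8) completes the proof. ∎

## EC.2. Proof of Theorem 3

In parts 1, 2 and 4, we have $K=1$ and $f_1=0$. Call an order rejected if it uses the RDC. The cost ratio is then
$$\frac{U/\rho+\mathrm{rej}}{U/\rho+\mathrm{rej}^*}.\tag{10}$$

Parts 1 and 2 share a construction in which a rare large order is occasionally worth rejecting, but this is not yet apparent when it arrives. For large $T$, set
$$z=\sqrt{\ln T},\qquad w=\lfloor\sqrt T/z\rfloor,\qquad N_1=\lceil(T+z\sqrt T)/2\rceil,\qquad N_2=\lceil T/2+2z\sqrt T\rceil.$$
Each order is *large* with probability $T^{-3}$. Otherwise it is *small* or empty with equal probability. By Hoeffding's inequality, there are more than $N_2$ small orders with probability at most $T^{-8}$.

**Lemma 4.** *Suppose that, outside an event $\mathcal B$ of probability $O(T^{-5})$:*

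- *(a) all the small orders fit together;*
- *(b) if there are at most $N_1-w$ small orders, they fit together with one large order;*
- *(c) no $N_1$ of the small orders fit together with a large order.*

*If $\rho\ge T^3U$, every policy has cost ratio $\Omega(\sqrt T/\ln^{3/2}T)$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. We use the classical estimate (Feller 1968, Chapter VII)
$$\Pr\big[\mathrm{Bin}(m,\tfrac12)\ge(m+x\sqrt m)/2\big]\sim1-\Phi(x)\qquad\text{for }x\to\infty,\ x=o(m^{1/6}).$$
For $m\in[T/2,T]$ and $x=z+O(1/z)$, this probability is $\Theta(p)$, where $p=1/(z\sqrt T)$.

Outside $\mathcal B$, the planner rejects nothing if no large order arrives. If exactly one arrives, it rejects at most that order, and only when there are more than $N_1-w$ small orders. Two or more large orders arrive with probability at most $T^{-4}$. Hence
$$\mathrm{rej}^*=O(T^{-2}p+T^{-3})=O(T^{-2}p).$$

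For $t\le T/z^2$, let $E_t$ be the event that order $t$ is the first large order and at least $(t-1)/2$ earlier orders are small. These events are disjoint, and each has probability $\Omega(T^{-3})$.

Independently of the history through $t$, at least $N_1+w-(t-1)/2$ later orders are small with probability $\Omega(p)$. In that case, on $E_t\setminus\mathcal B$, a policy that accepted the large order makes at least $w$ rejections, by (c). A policy that rejected it has already made one. Since $wp\le1$,
$$\mathrm{rej}\ge\sum_t\Pr[E_t]\cdot\Omega(wp)-w\Pr[\mathcal B]=\Omega(T^{-2}pw/z^2).$$
Finally, $U/\rho\le T^{-3}=O(T^{-2}p)$, so (10) is $\Omega(w/z^2)$. ∎

**Proof of part 1.** For a sufficiently large absolute constant $C_1$, set
$$s=\lceil7T\ln T/w\rceil,\qquad\pi=e^{-C_1\ln^2T},\qquad Q=\binom{N_1}{s}\pi^s,\qquad n=\lceil4T/Q\rceil.$$
Then $s=\Theta(\sqrt T\ln^{3/2}T)$ and $4T\le nQ\le5T$. There are $n$ items with $s$ units each. A large order contains every item. A small order contains each item independently with probability $\pi$. We check the conditions of Lemma 4.

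For (c), fix $N_1$ small orders. A given item lies in at least $s$ of them with probability at least $Q(1-\pi)^T\ge Q/2$. So no item does with probability at most $e^{-2T}$. A union bound over at most $2^T$ sets of orders shows that (c) fails with probability at most $e^{-T}$.

Condition (b) fails with probability at most
$$n\binom{N_1-w}{s}\pi^s\le5Te^{-ws/T}\le5T^{-6}.$$

For (a), note that $\binom{N_2}{s}/\binom{N_1}{s}=e^{O(sz/\sqrt T)}=e^{O(\ln^2T)}$. So (a) fails with probability at most
$$T^{-8}+n\binom{N_2}{s+1}\pi^{s+1}\le T^{-8}+5T^2\pi\,e^{O(\ln^2T)}=O(T^{-8}).$$

Since $U\le nT$, we have $\ln(T^3U)\le C_2\sqrt T\ln^{7/2}T$ for a constant $C_2$. Choose the largest $T$ for which this bound is at most $\ln\rho$. Lemma 4 gives the ratio $\Omega(\ln\rho/(\ln\ln\rho)^5)$. ∎

**Proof of part 2.** Use one item with stock $N_2$. A small order requests one unit, and a large order requests $N_2-N_1+1=\Theta(\sqrt{T\ln T})$ units. Conditions (a)–(c) hold whenever there are at most $N_2$ small orders.

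Take the largest $T$ for which the large order has at most $W$ units, and set $\rho=T^4$. Since $U\le T$, Lemma 4 gives the ratio $\Omega(W/\ln^2W)$. ∎

**Proof of part 3.** Let $T=K$, $f_1=\dots=f_K=1$, $f_0=K^2$ and $d=\lceil2\log_2K\rceil+1$. The items are the pairs $(A,c)$, where $A$ is a $d$-subset of $[K]$ and $c\in[K^4]$ is a label. Item $(A,c)$ has one unit at each FDC in $A$. Set $a=1/(Kn)$. Then the total variable cost is at most one, and $\log\rho=O(\log^2K)$.

With probability $1/K$, an order is *large* and requests every item. Otherwise it is a *star*. A star draws a uniform center $k\in[K]$ and an independent uniform label $c$, and requests all items $(A,c)$ with $k\in A$.

With probability at least $1-1/d!-K^{-2}\ge1-2K^{-2}$, there are fewer than $d$ large orders and all star labels are distinct. The planner can then serve each star from its center, and each large order from the remaining units at fixed cost at most $K$. Otherwise it uses only the RDC, at fixed cost $K^3$. Thus $\mathbb E[\mathrm{OPT}]=O(K)$.

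With constant probability, the first large order arrives by period $K/2$. If the policy uses the RDC for it, it pays $K^2$. Otherwise it empties one of the $d$ locations of every item.

For a later star, let $\phi$ be the fraction of its items whose emptied location is its center. The center is uniform and independent of that decision, so $\mathbb E\phi=1/d$. Any other FDC carries at most a fraction $(d-1)/(K-1)\le d/K$ of the star's items. The star therefore costs at least $\phi K/d$, whether or not it uses the RDC. Summing over the later periods gives $\mathbb E[\mathrm{ALG}]=\Omega(K^2/d^2)$. ∎

**Proof of part 4.** Let $r=\lfloor\rho^{1/24}\rfloor$, $T=r^6$ and $n=r^{22}$, with two units of each item. With probability $r^{-8}$, an order is large and requests every item. Otherwise it requests one uniform item of a set $A$. Then $U/\rho\le2r^{-4}$. We use two scenarios.

*Scenario 1: $A=[n]$.* Let $B$ be the number of large orders. If no single-item order is repeated, the planner rejects at most $B(B-1)$ orders. A repeat has probability at most $T^2/n$. Hence $\mathrm{rej}^*\le r^{-4}+T^3/n=2r^{-4}$.

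*Scenario 2: $A$ is a uniformly random set of $r^{10}$ items.* The planner can reject all large orders and every third or later single-item request for an item. Hence $\mathrm{rej}^*\le r^{-2}+T^3/|A|^2=2r^{-2}$ for every $A$.

For $t\le r^5$, let $E_t$ be the event that order $t$ is the first large order and all earlier orders are distinct. In both scenarios, $\Pr[E_t]=\Theta(r^{-8})$. Given $E_t$, the history has the same law in both. So the policy rejects order $t$ with the same conditional probability $q_t$.

If $\sum_tq_t\ge r^5/2$, then $\mathrm{rej}=\Omega(r^{-3})$ in Scenario 1, and (10) is $\Omega(r)$.

Otherwise consider Scenario 2. Accepting the large order leaves at most one unit of each item. The expected number of items requested twice by later single-item orders is $\Omega(T^2/|A|)=\Omega(r^2)$, and each such item forces a separate rejection. Averaged over $A$,
$$\mathrm{rej}=\Omega\Big(r^{-8}\cdot r^2\sum_t(1-q_t)\Big)=\Omega(r^{-1}).$$
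So for some fixed $A$, (10) is again $\Omega(r)$. ∎
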